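# The Size of Exact Conic Formulations for Robust Concave Utility Maximization

Claude

*Autonomous unpublished manuscript*

Wang, Mehrotra and Peng maximize worst-case expected utility under chance constraints. Their utilities are concave, obey pointwise bounds and lie in an $L_p$ ball, and their conic reformulation rests on a discretization. We study the cost of an exact reformulation.

Suppose first that the weights of the $K$ outcomes enter as right-hand sides, as they do in their formulation. Let $1\le p<\infty$, let the data be continuous and concave, and let the ball have positive radius and exclude the lower bound. We prove that the orders $k_r\ge2$ of the semidefinite blocks of any exact formulation satisfy $\sum_r2^{k_r}\ge c\,2^K$, where $c>0$ depends only on the ambiguity set. For $p=1$ and piecewise linear data, we match this bound up to a constant factor for every block order. In that case a polynomial-size semidefinite formulation is exact, while $\Theta(2^K)$ three-dimensional second-order cones are needed.

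An exponential bound also holds for fixed probabilities. For an explicit ambiguity set, $J$ resources and suitable, very unequal probabilities on a scenario set $\Omega$, every exact second-order cone formulation has size at least $(J+1)^{|\Omega|-3}$. For $p=1$, size $O((J+1)^{|\Omega|})$ suffices.

*Key words:* robust expected utility, chance constraint, extended formulation, second-order cone, semidefinite programming

## 1. Introduction

A planner who assigns surgeries to operating rooms, or orders stock before demand is known, loses from both idle and excess load. The shape of that loss is rarely known. Wang, Mehrotra and Peng (WMP below) protect the planner against every concave utility near a reference function. They restrict the utility to a grid, dualize, and obtain a mixed-integer program with one norm constraint (their Theorem 1). They then prove convergence as the grid is refined (their Theorem 2).

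The strongest improvement of these two results would be one finite program with no discretization error. There is reason to hope for it, since $K$ outcomes see a concave utility only through $K$ supporting lines. We show that such a program must have either semidefinite blocks of order close to $K$ or very many smaller blocks. For the $L_1$ ball with piecewise linear data, we determine the tradeoff up to a constant factor.

### 1.1. Modeling Framework

There are $J$ resources and a finite scenario set $\Omega$ with probabilities $q_\omega$. A decision $\boldsymbol x$ produces $K=J|\Omega|$ outcomes $y_{j\omega}=f_j(\boldsymbol x,\boldsymbol\xi^\omega)$ in $\Theta=[-\theta_1,\theta_2]$, each affine in $\boldsymbol x$. The model of WMP is

$$\text{(RUM)}\qquad \max_{\boldsymbol x\in\mathcal X}\ \pi(y):=\inf_{u\in\mathscr U}\sum_{j,\omega}q_\omega u(y_{j\omega})\quad\text{subject to}\quad \mathbb P\big(f_j(\boldsymbol x,\tilde{\boldsymbol\xi})\le t_j\big)\ge1-\varepsilon\quad\forall j.$$

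Here $\mathscr U$ consists of the concave functions $u:\Theta\to[0,1]$ with

$$u(-\theta_1)=u(\theta_2)=0,\qquad u(0)=1, \tag{1}$$

$$\underline u\le u\le\bar u,\qquad \int_\Theta|u-u_0|^p\,da\le b .$$

The chance constraints have an exact big-M description, so the issue is how to describe the concave objective.

A *formulation* of a convex set is a system of linear equations and linear matrix inequalities, in continuous variables, that projects exactly onto the set. The matrix inequalities are its *blocks*, and its *size* is the sum of their orders. A block of order 1 is a linear inequality. A block of order 2 is a three-dimensional second-order cone (SOC). An *SOC formulation* has no larger blocks. A norm constraint of dimension $N$ with a fixed rational exponent has an SOC formulation of size $O(N)$ (Ben-Tal and Nemirovski 2001).

We consider two compact convex sets. For fixed probabilities, let

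$$\mathcal H(q)=\{(y,\zeta):\ y\in\Theta^K,\ 0\le\zeta\le\pi(y)\}.$$

In program (14) of WMP, the utility part involves the scenario data only through the right-hand sides $q_\omega$ and $q_\omega y_{j\omega}$. One system therefore serves all weights. Its exact counterpart is a formulation of

$$\mathcal H_K=\Big\{(w,z,\zeta):\ w\ge0,\ \sum_{i=1}^Kw_i=1,\ z_i\in w_i\Theta,\ 0\le\zeta\le\Pi(w,z)\Big\},$$

where $\Pi(w,z)=\inf_{u\in\mathscr U}\sum_iw_iu(y_i)$ and $y_i=z_i/w_i$. Terms with $w_i=0$ are omitted.

### 1.2. An Illustrative Example

The following ambiguity set has only six linear pieces. Let $\Theta=[-3,3]$ and

$$\begin{gathered}\underline u(a)=1-\tfrac{|a|}3,\qquad u_0(a)=\bar u(a)=\underline u(a)+\tfrac16\min\{|a|,\,1,\,3-|a|\},\\ g(a)=\min\{1+\tfrac a4,\ 1-\tfrac a3\},\qquad b=\int_\Theta(u_0-g)_+^p\,da .\end{gathered} \tag{2}$$

Take $p=1$, four resources and thirty scenarios, so that $K=120$. Our results give three facts. Twelve blocks of order 121, together with linear constraints, describe the objective exactly for all probabilities. For equal probabilities, 1,452 three-dimensional cones can replace those blocks. For some other probabilities, every SOC formulation has size at least $5^{27}$.

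### 1.3. Literature Review

**1.3.1. Literature on Robust Expected Utility.** Armbruster and Delage (2015) obtained exact linear programs for utilities constrained by finitely many comparisons. Like WMP, we use their device of one supporting line per outcome. Functional bounds and balls are usually handled by approximation (Hu and Mehrotra 2015, Hu and Stepanyan 2017). Guo et al. (2024) bounded the error of piecewise linear approximation, which remains in use (Zhang et al. 2026). We know of no published exact finite formulation for $\mathscr U$, and of no lower bound on the size of one.

**1.3.2. Literature on Conic Formulations.** Gouveia et al. (2013) showed that conic formulations correspond to factorizations of the slacks of valid inequalities. Fawzi (2019), Averkov (2019) and Saunderson (2020) found obstructions that exclude small blocks altogether. These cannot apply to a set that has an SOC formulation, as ours do for $p=1$ and piecewise linear data.

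The closest quantitative results are two. Fawzi and Parrilo (2013) proved that the correlation polytope needs exponentially many blocks of fixed order $k$, with a base that tends to one as $k$ grows. Song and Parrilo (2021) proved that a constant-factor approximation of the semidefinite cone of order $n$ needs $\exp(c\min\{\sqrt n,n/k\})$ such blocks, and left tightness open. Our bound has base two for every $k$, permits any number of linear inequalities, and is attained up to a constant factor.

Several of our tools are borrowed. Expanding a semialgebraic certificate at a generic point follows Scheiderer (2018). Rescaling a factorization to make it bounded follows Rothvoß (2013) and Briët et al. (2015). The limiting argument in Corollary 1 is the usual proof that semidefinite rank is lower semicontinuous (Fawzi et al. 2015). Constraints (3c) below are the scheduling inequalities of Queyranne (1993), with variable processing times, and Lemma 3 adapts their classical description by pairwise ordering variables.

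### 1.4. Contributions of This Paper

All results use Assumption 1 below.

- For $p=1$ and piecewise linear data, we give exact formulations with blocks of any prescribed order. The semidefinite version has polynomial size, and so does the SOC version for equally likely scenarios (Theorem 1).
- For every $p$, if the ball excludes $\underline u$, we prove $\sum_{r:k_r\ge2}2^{k_r}\ge c\,2^K$ for every formulation of $\mathcal H_K$ and all large $K$ (Theorem 2). Thus the formulations of $\mathcal H_K$ in Theorem 1(ii) use the fewest nonlinear blocks possible, up to a factor that depends only on $\mathscr U$.
- For every $p$, we prove an exponential lower bound on SOC formulations of $\mathcal H(q)$ for the set (2) and suitable fixed probabilities (Theorem 3).

### 1.5. Organization

Section 2 gives the exact formulations. Section 3 treats lower bounds for variable weights, and Section 4 treats fixed probabilities. Section 5 concludes. All proofs are in Appendix A.

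## 2. Model Formulation

Section 2.1 simplifies the ambiguity set. Section 2.2 removes the discretization when $p=1$.

### 2.1. The Ambiguity Set

**Assumption 1.** *We have $1\le p<\infty$ and $b>0$. The functions $\underline u\le u_0\le\bar u$ map $\Theta$ to $[0,1]$, are continuous and concave, and satisfy (1).*

Put $\Phi(g)=\int_\Theta(u_0-g)_+^p\,da$. Let $\mathscr U^+$ be the set of continuous concave functions $g\ge\underline u$ with $\Phi(g)\le b$. If $b\ge\Phi(\underline u)$, then $\underline u$ is the worst case for every decision and the ball plays no role.

**Lemma 1.** *The functions $\pi$ and $\Pi$ are unchanged if $\mathscr U$ is replaced by $\mathscr U^+$. Moreover, let $g\in\mathscr U^+$ satisfy $\Phi(g)=b$ and equal $u_0$ at only finitely many points. Put $\rho=(u_0-g)^{p-1}$ where $g<u_0$, and $\rho=0$ elsewhere. Then:*

*(i) $\int u\rho\ge\int g\rho$ for all $u\in\mathscr U^+$;*

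*(ii) if $\phi$ is continuous and $\int\phi\rho>0$, then $\Phi(g+\eta\phi)<b$ for all small $\eta>0$.*

### 2.2. Exact Reformulation of (RUM)

In this subsection $p=1$, and $\underline u$ and $u_0$ are affine between consecutive points of $-\theta_1=a_0<\dots<a_M=\theta_2$. These points belong to the data. The utilities in $\mathscr U$ may bend anywhere.

We use nonnegative variables $\lambda$, $\gamma_{ih}$ for $0\le h\le M$, and $\alpha_{ih},\beta_{ih}$ for $1\le h\le M$, where $i\in[K]=\{1,\dots,K\}$. Write $m_{ih}=\alpha_{ih}+\beta_{ih}$, $\Lambda_h=\lambda(a_h-a_{h-1})$ and $m_h(S)=\sum_{i\in S}m_{ih}$, and define $\alpha_h(S)$ and $\beta_h(S)$ likewise.

**Lemma 2.** *For $w\ge0$ and $z_i\in w_i\Theta$, the following program attains its optimal value, which equals $\Pi(w,z)$:*

$$\max\ \sum_{i,h}\gamma_{ih}\underline u(a_h)+\sum_{i,h}\big(\alpha_{ih}u_0(a_{h-1})+\beta_{ih}u_0(a_h)\big)-\lambda b \tag{3a}$$

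$$\text{s.t. }\sum_h\gamma_{ih}(1,a_h)+\sum_h\big(\alpha_{ih}(1,a_{h-1})+\beta_{ih}(1,a_h)\big)=(w_i,z_i)\quad\forall i, \tag{3b}$$

$$m_h(S)^2\le2\Lambda_h\alpha_h(S),\qquad m_h(S)^2\le2\Lambda_h\beta_h(S)\qquad\forall h,\ S\subseteq[K]. \tag{3c}$$

Each exponential family in (3c) can be replaced by one block.

**Lemma 3.** *Let $\Lambda\ge0$ and $m,\beta\in\mathbb R_+^K$. Then $m(S)^2\le2\Lambda\beta(S)$ for all $S\subseteq[K]$ if and only if some entrywise nonnegative matrix $Y$ satisfies*

$$Y\mathbf 1=\beta,\qquad Z:=\begin{pmatrix}\Lambda&m^\top\\ m&Y+Y^\top\end{pmatrix}\succeq0 .$$

*For $2\le k\le K+1$, the equivalence persists when $Z\succeq0$ is replaced by $2^{K-k+2}$ suitable blocks of order $k$.*

**Theorem 1.** *Let $p=1$, and let $\underline u$ and $u_0$ be piecewise linear on $M$ common intervals.*

*(i) $\mathcal H_K$ has a formulation with $2M$ blocks of order $K+1$ and $O(MK^2)$ linear inequalities.*

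*(ii) For $2\le k\le K+1$, it has one with $8M\,2^{K-k}$ blocks of order $k$ and $O(MK^2)$ linear inequalities.*

*(iii) Suppose the outcomes form groups of sizes $K_1,\dots,K_D$, with equal probabilities within each group. Then $\mathcal H(q)$ has an SOC formulation with $2M\prod_d(K_d+1)$ cones and $O(MK+\sum_dK_d^2)$ linear inequalities.*

Part (iii) gives $2M(J+1)^{|\Omega|}$ cones for arbitrary probabilities and $2M(K+1)$ cones for equal probabilities. Appending the big-M constraints of WMP to any of these systems gives an exact mixed-integer reformulation of (RUM).

## 3. Lower Bound Analysis

From now on $p$ is arbitrary. We study the outcome distributions that share one worst-case utility, supplied by the next lemma.

**Lemma 4.** *If $b<\Phi(\underline u)$, there is a concave piecewise linear $g$ such that $g>\underline u$ on $\Theta$, $\Phi(g)=b$, and $g=u_0$ at only finitely many points. For all sufficiently small $b$, it can be taken affine.*

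Let $n_0$ be the least number of pieces of such a $g$. It depends only on the data defining $\mathscr U$.

The next lemma turns a formulation into a smooth and bounded certificate. Dots denote derivatives in $t$, and $\|\cdot\|$ is the Frobenius norm.

**Lemma 5.** *Fix numbers $\bar s$ and $\bar f$, a finite set $\mathcal S$ and a compact interval $I$ of positive length. For $S\in\mathcal S$, fix affine functions $f^\delta_{S,t}$ on a Euclidean space, with coefficients semialgebraic in $(t,\delta)\in I\times(0,1)$. There is $c>0$ with the following property.*

*Let $\delta\in(0,1)$. Let a nonempty set $F$ have a formulation of size at most $\bar s$ with orders $k_1,\dots,k_s$, and suppose $0\le f^\delta_{S,t}\le\bar f$ on $F$ for all $S$ and $t$. Put $k_0=1$. Then there are an interval $I'=[\tau-c,\tau+c]\subseteq I$ and square matrices $U_{r,S}(t)$, $V_r(x)$ of order $k_r$ such that*

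$$f^\delta_{S,t}(x)=\sum_{r=0}^s\|V_r(x)U_{r,S}(t)\|^2\qquad(x\in F,\ S\in\mathcal S,\ t\in I'), \tag{4}$$

*and:*

*(a) $U_{r,S}$ is $C^2$, and all entries of $V_r$, $U_{r,S}$, $\dot U_{r,S}$ and $\ddot U_{r,S}$ are at most $1/c$ in absolute value;*

*(b) each column of $U_{r,S}$ vanishes either everywhere or nowhere on $I'$.*

We test (4) on partitions whose cells have very different lengths. Let $C$ be a compact interval containing $I$ in its interior. Let $\rho\ge0$ be bounded and measurable on $C$, and continuous and positive on $I$. Let $\mathcal S=\{0,\dots,J\}^n$ and $\kappa>0$.

For $T\in\mathcal S$ and small $\delta$, the *test partition* of $C$ has cells $C_{\rm L}$, $C_{\rm R}$ and $C_{ji}$ for $j\in[J]$, $i\in[n]$. The cell $C_{ji}$ is an interval of length $\kappa\delta^i$. From left to right, the arrangement is:

1. the cell $C_{\rm L}$;
2. for $i=1,\dots,n$ in turn, the cells $C_{1i},\dots,C_{T_ii}$;
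3. the point $\tau$;
4. for $i=n,\dots,1$ in turn, the cells $C_{T_i+1,i},\dots,C_{Ji}$;
5. the cell $C_{\rm R}$.

Shorter cells thus lie closer to $\tau$. For $S\in\mathcal S$, let $E_S$ be the union of $C_{\rm L}$ and all $C_{ji}$ with $j\le S_i$, and put

$$D_T(S,t)=\int_{E_S\,\triangle\,(C\cap(-\infty,t))}|a-t|\,\rho(a)\,da .$$

**Lemma 6.** *Fix $\kappa,\chi>0$. In the setting of Lemma 5, let $\delta$ be small and let $x_T\in F$ satisfy $f^\delta_{S,t}(x_T)=\chi D_T(S,t)$ for all $S\in\mathcal S$ and $t\in I$. Then there are a block $r$ with $k_r\ge2$, a row $v$ of $V_r(x_T)$ and a column $e$ of $U_{r,T}$ such that*

$$e(\tau)\ne0,\qquad v\cdot e(\tau)=0,\qquad|v\cdot\dot e(\tau)|\ge c'. \tag{5}$$

*If $S\neq T$ first differs from $T$ in coordinate $i$, then every column $\tilde e$ of $U_{r,S}$ satisfies*

$$v\cdot\tilde e(\tau)=-\kappa(S_i-T_i)\,\delta^i\;v\cdot\dot{\tilde e}(\tau)+O(\delta^{i+1/2}). \tag{6}$$

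*The constant $c'>0$, the implied constant and the threshold for $\delta$ are independent of $\delta$, of $F$ and of its formulation.*

By (5), each $T$ needs a block that supplies curvature. Relation (6) limits how many $T$ can share one. When $J=1$ and the certificate does not depend on $\delta$, we show that a block of order $k$ serves at most $2^{k-2}$ of them.

**Theorem 2.** *Under Assumption 1, let $b<\Phi(\underline u)$ and $K>n_0$. The block orders of every formulation of $\mathcal H_K$ satisfy*

$$\sum_{r:\,k_r\ge2}2^{k_r}\ \ge\ 2^{K-n_0+1}.$$

*For all sufficiently small $b$, the right side is $2^K$.*

Hence a formulation with polynomially many nonlinear blocks needs one of order $K-O(\log K)$. When Theorems 1 and 2 both apply and blocks of order at most $k$ are allowed, $2\le k\le K+1$, the least number of nonlinear blocks lies between $2^{1-n_0}\,2^{K-k}$ and $8M\,2^{K-k}$.

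## 4. Fixed Probabilities

A formulation of $\mathcal H(q)$ may depend on $q$ in any way, and Theorem 1(iii) shows that this can help. The next result shows that it does not always help.

**Theorem 3.** *Let $1\le p<\infty$, $J\ge1$ and $|\Omega|\ge4$, and let $\mathscr U$ be given by (2). There are positive rational probabilities $q$ such that every SOC formulation of $\mathcal H(q)$ has size at least $(J+1)^{|\Omega|-3}$.*

All but three of the probabilities are powers of a small number. For $p=1$, Theorem 1(iii) matches the bound up to a factor $O((J+1)^3)$. The set $\mathcal H(q)$ arises in (RUM) with $\mathcal X=\Theta^K$ and $f_j(\boldsymbol x,\boldsymbol\xi^\omega)=x_{j\omega}$.

Both lower bounds extend to convergent approximation schemes, whether or not they use a grid.

**Corollary 1.** *Consider SOC formulations of compact convex sets that converge in Hausdorff distance. If the limit is the set $\mathcal H_K$ of Theorem 2, all but finitely many have size at least $2^{K-n_0}$. If it is the set $\mathcal H(q)$ of Theorem 3, all but finitely many have size at least $(J+1)^{|\Omega|-3}-1$.*

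## 5. Concluding Remarks

The discretization of WMP cannot in general be replaced by an exact SOC formulation whose size is polynomial in the number of outcomes. For the $L_1$ ball with piecewise linear data, it can be replaced by a polynomial-size semidefinite formulation, and we have found the tradeoff between these two extremes.

Three limits remain. For $p>1$ we prove only lower bounds, and we do not know whether piecewise linear data always admit a finite formulation, even for $p=2$. Theorem 3 does not bound the encoding length of its probabilities. Corollary 1 does not quantify the accuracy at which the bounds take effect, so it does not conflict with the good performance that WMP report on coarse grids.

## References

Armbruster B, Delage E (2015) Decision making under uncertainty when preference information is incomplete. *Management Science* 61(1):111–128.

Averkov G (2019) Optimal size of linear matrix inequalities in semidefinite approaches to polynomial optimization. arXiv:1806.08656.

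Ben-Tal A, Nemirovski A (2001) *Lectures on Modern Convex Optimization* (SIAM).

Briët J, Dadush D, Pokutta S (2015) On the existence of 0/1 polytopes with high semidefinite extension complexity. *Mathematical Programming* 153.

Fawzi H (2019) On representing the positive semidefinite cone using the second-order cone. *Mathematical Programming* 175.

Fawzi H, Gouveia J, Parrilo PA, Robinson RZ, Thomas RR (2015) Positive semidefinite rank. *Mathematical Programming* 153.

Fawzi H, Parrilo PA (2013) Exponential lower bounds on fixed-size psd rank and semidefinite extension complexity. arXiv:1311.2571.

Gouveia J, Parrilo PA, Thomas RR (2013) Lifts of convex sets and cone factorizations. *Mathematics of Operations Research* 38(2).

Guo S, Xu H, Zhang S (2024) Utility preference robust optimization with moment-type information structure. *Operations Research* 72.

Hu J, Mehrotra S (2015) Robust decision making over a set of random targets or risk-averse utilities with an application to portfolio optimization. *IIE Transactions* 47(4):358–372.

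Hu J, Stepanyan G (2017) Optimization with reference-based robust preference constraints. *SIAM Journal on Optimization* 27.

Queyranne M (1993) Structure of a simple scheduling polyhedron. *Mathematical Programming* 58.

Rothvoß T (2013) Some 0/1 polytopes need exponential size extended formulations. *Mathematical Programming* 142.

Saunderson J (2020) Limitations on the expressive power of convex cones without long chains of faces. *SIAM Journal on Optimization* 30.

Scheiderer C (2018) Spectrahedral shadows. *SIAM Journal on Applied Algebra and Geometry* 2.

Song D, Parrilo PA (2021) On approximations of the PSD cone by a polynomial number of smaller-sized PSD cones. arXiv:2105.02080.

van den Dries L (1998) *Tame Topology and O-minimal Structures* (Cambridge University Press).

Wang S, Mehrotra S, Peng C. Robust concave utility maximization over chance constraints. Cited as WMP.

Zhang S, Delage E, Xu H (2026) Adaptive preference elicitation in preference robust CPT-based shortfall. arXiv:2611.02059.

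## Appendix A: Proofs of Lemmas and Theorems

### A.1. Proof of Lemma 1

Members of $\mathscr U$ are continuous, by concavity in the interior and by the bounds at the endpoints. So $\mathscr U\subseteq\mathscr U^+$. Conversely, $g\in\mathscr U^+$ implies $\min\{g,u_0\}\in\mathscr U$. This proves the first claim.

Convexity of $x\mapsto x_+^p$ gives $b\ge\Phi(u)\ge\Phi(g)+p\int(g-u)\rho$, which is (i). By dominated convergence, $\Phi(g+\eta\phi)$ has derivative $-p\int\phi\rho$ at $\eta=0$, which gives (ii). □

### A.2. Proof of Lemma 2

Outcomes with $w_i=0$ have all their variables equal to zero, and we discard them.

*Every feasible value is at most $\Pi$.* Take $u\in\mathscr U$. Replacing it by $\min\{u,u_0\}$, we may assume $u\le u_0$. Its slopes at the endpoints of $\Theta$ are then finite, so it has a supporting line $\ell_i\ge u$ at each $y_i$.

Fix $h$, drop it from the notation, and rescale $[a_{h-1},a_h]$ to $[0,1]$. There $g_i=u_0-\ell_i$ is affine, say with slope $\sigma_i$. Put $d=\max\{0,g_1,\dots,g_K\}$, so that $d\le u_0-u$. We claim that

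$$\sum_i\big(\alpha_ig_i(0)+\beta_ig_i(1)\big)\le\Lambda\int_0^1d(x)\,dx . \tag{7}$$

Let $d_*=\min d\ge0$, and let $x_\sigma$ minimize $d(x)-\sigma x$ on $[0,1]$. The point $x_\sigma$ is nondecreasing in $\sigma$. The highest line of slope $\sigma'$ below $d$ is $d_*+\int_0^{\sigma'}(x-x_\sigma)\,d\sigma$. Maximizing over $\sigma'$ gives

$$d(x)=d_*+\int_0^\infty(x-x_\sigma)_+\,d\sigma+\int_{-\infty}^0(x_\sigma-x)_+\,d\sigma . \tag{8}$$

Bound $g_i$ by this highest line for $\sigma'=\sigma_i$. With $S^+_\sigma=\{i:\sigma_i>\sigma\}$ and $S^-_\sigma=\{i:\sigma_i<\sigma\}$, the left side of (7) is then at most

$$d_*\,m([K])+\int_0^\infty\big[(1-x_\sigma)m(S_\sigma^+)-\alpha(S^+_\sigma)\big]d\sigma+\int_{-\infty}^0\big[x_\sigma m(S^-_\sigma)-\beta(S^-_\sigma)\big]d\sigma .$$

By (3c) and the arithmetic–geometric mean inequality, the brackets are at most $\Lambda(1-x_\sigma)^2/2$ and $\Lambda x_\sigma^2/2$. Adding the two constraints for $S=[K]$ gives $m([K])\le\Lambda$. Comparing with the integral of (8) proves (7).

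Now expand $\sum_iw_iu(y_i)=\sum_iw_i\ell_i(y_i)$ by (3b). Use $\ell_i\ge\underline u$ on the $\gamma$ terms and (7) on the others. The sum is at least the objective (3a) plus $\lambda\big(b-\int(u_0-u)\big)$, and this last term is nonnegative.

*Some feasible value is at least $\Pi$.* Consider the convex problem of minimizing $\sum_iw_i\ell_i(y_i)$ over $K$ lines, subject to

$$\ell_i(a_h)\ge\underline u(a_h)\quad\forall i,h,\qquad\int\max_i(u_0-\ell_i)_+\le b.$$

Its value is at least $\Pi$, because $\min_i\ell_i\in\mathscr U^+$. The choice $\ell_i\equiv2$ is strictly feasible, so optimal multipliers $\gamma,\lambda\ge0$ exist.

The term $\lambda\int\max_i(u_0-\ell_i)_+$ is the maximum of $\sum_i\int(u_0-\ell_i)\nu_i$ over functions $\nu_i\ge0$ with $\sum_i\nu_i\le\lambda$. This set is convex and weakly compact in $L_2$. By the minimax theorem, one such $\nu$ satisfies

$$\sum_iw_i\ell_i(y_i)+\sum_{i,h}\gamma_{ih}(\underline u-\ell_i)(a_h)+\sum_i\int(u_0-\ell_i)\nu_i-\lambda b\ \ge\ \Pi$$

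for all lines $\ell_i$. Let $\alpha_{ih}$ and $\beta_{ih}$ be the integrals of $\nu_i$ over $[a_{h-1},a_h]$ against the barycentric coordinates of $a_{h-1}$ and $a_h$. The part of the left side that is linear in the lines must vanish, which is (3b). What remains is (3a).

Finally, a density on $[0,1]$ that is bounded by $\Lambda>0$ and has mass $m$ has first moment at least $m^2/(2\Lambda)$ about either endpoint. This gives (3c), which is trivial if $\lambda=0$. □

### A.3. Proof of Lemma 3

Index $Z$ by $0,\dots,K$, and let $\mathbf 1_S$ denote an indicator vector. If $Z$ is positive semidefinite on the span of $\mathbf 1_{\{0\}}$ and $\mathbf 1_S$, then

$$m(S)^2\le2\Lambda\sum_{i,j\in S}Y_{ij}\le2\Lambda\beta(S).$$

Conversely, assume the inequalities. If $\Lambda=0$, then $m=0$ and $Y=\operatorname{diag}(\beta)$ works. Otherwise give each ordered pair $(i,j)$ a load $m_im_j/(2\Lambda)$, to be divided between $i$ and $j$. The pairs inside $S$ have total load $m(S)^2/(2\Lambda)\le\beta(S)$. By the max-flow min-cut theorem, some division gives each $i$ at most $\beta_i$.

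For $j\neq i$, let $Y_{ij}$ be what $i$ receives from $(i,j)$ and $(j,i)$. Put $Y_{ii}=\beta_i-\sum_{j\ne i}Y_{ij}\ge m_i^2/(2\Lambda)$. Then $Y+Y^\top-mm^\top/\Lambda$ is diagonal and nonnegative, so $Z\succeq0$.

For the last claim, impose $P^\top ZP\succeq0$ for each $S_0\subseteq\{k-1,\dots,K\}$, where $P$ has columns $\mathbf 1_{\{0\}},\dots,\mathbf 1_{\{k-2\}},\mathbf 1_{S_0}$. These blocks follow from $Z\succeq0$, and they cover every span used in the first paragraph. □

### A.4. Proof of Theorem 1

For (i) and (ii), apply Lemma 3 to the $2M$ families in (3c). Require $\sum_iw_i=1$, and require $\zeta$ to lie between $0$ and the objective (3a).

For (iii), introduce $\tilde y\in\Theta^K$ that is nondecreasing within each group. Within each group, require that $y$ and $\tilde y$ have equal sums and that, for each $l$, the $l$ largest entries of $y$ sum to at most the last $l$ entries of $\tilde y$. This takes $O(\sum_dK_d^2)$ linear inequalities. It says that $y$ is a convex combination of within-group permutations of $\tilde y$. Since $\pi$ is concave and invariant under those permutations, $\pi(y)\ge\pi(\tilde y)$, with equality for the sorted copy of $y$.

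Apply (3) with $w_{j\omega}=q_\omega$ and $z_{j\omega}=q_\omega\tilde y_{j\omega}$. In A.2, choose the same supporting line for equal outcomes. Then $\sigma_i$ is nondecreasing within each group. The proof of (7) uses the $\alpha$ constraints only for sets that meet every group in a final segment, and the $\beta$ constraints only for initial segments. All other constraints in (3c) can be dropped without changing the value. Each of the $2M$ families keeps $\prod_d(K_d+1)$ members. □

### A.5. Proof of Lemma 4

Only countably many slopes belong to intervals on which $u_0$ is affine. Choose a dense sequence of other slopes. A line with such a slope meets $u_0$ at most twice.

Let $\ell_n$ be the lowest line above $\underline u$ with the $n$th slope. The functions $g_n=\min\{\ell_1,\dots,\ell_n\}$ decrease to $\underline u$ in the interior of $\Theta$, so $\Phi(g_n)\uparrow\Phi(\underline u)$. Take $n$ with $\Phi(g_n)>b$, and add to $g_n$ the positive constant that makes $\Phi$ equal to $b$.

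Some single line has $\Phi(\ell_n)>0$. For $b<\Phi(\ell_n)$, it can replace $g_n$. □

### A.6. Proof of Lemma 5

We use two standard facts (van den Dries 1998, Chapters 3, 6 and 7). First, a semialgebraic family of nonempty sets has a semialgebraic selection. Second, consider a semialgebraic family of functions on $I$. Each member becomes $C^2$, with constant sign and monotone second derivative, on the open intervals left after deleting finitely many points. The number of deleted points is bounded over the family. The second fact follows from $C^3$ cell decomposition.

*Step 1: strict feasibility.* Parametrize the affine hull of the lifted feasible set by $x'$. Discard directions that change neither the projected point $x$ nor any block $B_r(x')$. The number of variables is now bounded in terms of $\bar s$ and the ambient dimension.

The kernel of $B_r$ at a relative interior point is annihilated by $B_r(x')$ at every feasible point, and hence on the whole affine hull. Add the orthogonal projector onto this kernel to $B_r$. This preserves the feasible set and the orders, and makes the system strictly feasible. The system now has one of finitely many formats, each described by a finite vector of coefficients.

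*Step 2: factorization.* By conic duality, every affine $f\ge0$ on $F$ satisfies an identity

$$f(x)=U_0^2+\sum_{r=1}^s\langle B_r(x'),U_rU_r^\top\rangle\qquad\text{for all }x',$$

where $x$ is the projection of $x'$. For $x\in F$, pick a feasible $x'$ above it, and put $V_0=1$ and $V_r(x)=B_r(x')^{1/2}$. This gives (4) on $I$. The identity is a semialgebraic condition. So we may select $U_{r,S}(t)$ semialgebraically in $t$, $\delta$ and the coefficient vector jointly.

*Step 3: rescaling.* Fix $\delta$ and the formulation. Evaluation at a strictly feasible point shows that the columns of all the $U_{r,S}(t)$ form a bounded set. For each $r$, choose among these columns a basis of their span whose volume is at least half the supremum. Let $W_r$ be the square matrix formed by this basis and zero columns.

Replace $U_{r,S}$ by $W_r^+U_{r,S}$ and $V_r$ by $V_rW_r$, where $W_r^+$ is the pseudoinverse. The products are unchanged. By Cramer's rule, the new $U_{r,S}$ has entries at most 2 in absolute value. Each nonzero entry of the new $V_r$ is an entry of one of the products in (4), so it is at most $\bar f^{1/2}$ in absolute value.

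*Step 4: smoothness.* Treat the entries of $W_r^+$ as further parameters. The entries of $U_{r,S}$ then belong to finitely many fixed semialgebraic families. By the second fact, they are all $C^2$, with constant sign and monotone second derivative, on one closed interval of length $3h$. Here $h>0$ depends only on the fixed data. This gives (b).

For each entry, a second difference finds a point in each outer third where the second derivative is at most $32/h^2$ in absolute value. Monotonicity extends this bound to the middle third. The mean value theorem then bounds the first derivative there. Take $I'$ inside the middle third and $c$ small enough. □

### A.7. Proof of Lemma 6

Up to endpoints, $E_T=C\cap(-\infty,\tau)$. Hence $D_T(T,t)=\tfrac12\rho(\tau)(t-\tau)^2+o((t-\tau)^2)$. By (4), every product $V_r(x_T)U_{r,T}(\tau)$ vanishes, and

$$\sum_r\|V_r(x_T)\dot U_{r,T}(\tau)\|^2=\tfrac12\chi\rho(\tau).$$

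These products have at most $(\bar s+1)^2$ entries in all. The largest one determines $r$, $v$ and $e$ with

$$|v\cdot\dot e(\tau)|\ge c':=\frac{(\chi\min_I\rho/2)^{1/2}}{\bar s+1}.$$

The column $e$ is not identically zero, so $e(\tau)\ne0$ by (b). As $v$ and $e(\tau)$ are nonzero and orthogonal, $k_r\ge2$. This proves (5).

Let $S$ first differ from $T$ in coordinate $i$, and put $t=\tau+\kappa(S_i-T_i)\delta^i$. For small $\delta$, this point lies in $I'$. The cells $C_{ji'}$ with $i'>i$ have total length $O(\delta^{i+1})$ and lie within $O(\delta^i)$ of $t$. Apart from those cells, $E_S$ is an initial interval of $C$. It ends at the right end of $C_{S_ii}$ if $S_i>T_i$, and at the left end of $C_{S_i+1,i}$ if $S_i<T_i$. In either case it ends within $O(\delta^{i+1})$ of $t$.

The domain of the integral $D_T(S,t)$ therefore has measure $O(\delta^{i+1})$, and the integrand is $O(\delta^i)$ on it. So $D_T(S,t)=O(\delta^{2i+1})$, and (4) gives $v\cdot\tilde e(t)=O(\delta^{i+1/2})$. Expand $\tilde e$ at $\tau$. By (a), the remainder is $O(\delta^{2i})$. Since $i\ge1$, (6) follows. □

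### A.8. Proof of Theorem 2

*Step 1: a subset of $\mathcal H_K$.* Take $g$ from Lemma 4 with $n_0$ pieces. Take $\rho$ from Lemma 1, scaled so that $\int\rho=1$. Some piece $C$ of $g$ contains in its interior a compact interval $I$ on which $\rho$ is continuous and positive.

Assign one outcome to each other piece $C'$, and fix $(w_i,z_i)=\int_{C'}(1,a)\rho$ for it. Call the remaining outcomes *free* and label them ${\rm L},{\rm R},1,\dots,n$, where $n=K-n_0-1$. Require $z_i\in w_iC$ for the free outcomes. Also require $\zeta=\sum_iw_ig(y_i)$, which is now a linear equation. The resulting set $F\subseteq\mathcal H_K$ has a formulation with the same nonlinear blocks.

Every partition $(C_i)$ of $C$ among the free outcomes gives a point of $F$, with $(w_i,z_i)=\int_{C_i}(1,a)\rho$. Indeed, for $u\in\mathscr U^+$, Jensen's inequality and Lemma 1(i) give

$$\sum_iw_iu(y_i)\ge\int u\rho\ge\int g\rho=\sum_iw_ig(y_i).$$

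*Step 2: valid inequalities.* Let $t\in I$ and $\phi(a)=c_0-(t-a)_+$, where $c_0>\int(t-a)_+\rho$. Since $g>\underline u$, Lemma 1(ii) gives $g+\eta\phi\in\mathscr U^+$ for small $\eta>0$. On $F$, the inequality $\zeta\le\Pi$ then forces $\sum_iw_i\phi(y_i)\ge0$.

Let $c_0$ decrease to its bound. Cancel the contributions of the other pieces, on each of which $(t-a)_+$ is affine. We obtain

$$\sum_{i\text{ free}}(tw_i-z_i)_+\le\Gamma(t):=\int_C(t-a)_+\rho .$$

Thus, for $S\in\{0,1\}^n$, the affine function

$$f_{S,t}=\Gamma(t)-(tw_{\rm L}-z_{\rm L})-\sum_{i:\,S_i=1}(tw_i-z_i)$$

is nonnegative and uniformly bounded on $F$. The partition with $C_{\rm L}=C\cap(-\infty,t)$ shows that $\Gamma(t)=\max_F(tw_{\rm L}-z_{\rm L})$. The set $F$ is semialgebraic because it has a formulation, so $\Gamma$ is semialgebraic too.

*Step 3: assigning blocks.* Apply Lemma 5 once. Neither $F$ nor $f_{S,t}$ involves $\delta$, so the same $\tau$ and $U_{r,S}$ serve for all $\delta$. The test partition for $T$, with $J=\kappa=1$, gives a point of $F$ at which $f_{S,t}=D_T(S,t)$. Lemma 6 assigns to $T$ a block, a row $v_T^\delta$ and a column.

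Pass to a sequence $\delta\to0$ along which, for every $T$, the block and column are constant and $v^\delta_T$ converges to some $v_T$. Let $e_T$ and $\dot e_T$ be the value and derivative of the column at $\tau$. These vectors do not depend on $\delta$.

*Step 4: the capacity of a block.* Fix a block of order $k$, and let $\mathcal F\neq\emptyset$ be the family of all $T$ assigned to it. Define $Q_{ST}=v_T\cdot\dot e_S$ for $S,T\in\mathcal F$. By (5), $Q$ has no zero on its diagonal. For nonempty $\mathcal T\subseteq\mathcal F$, let $\operatorname{rk}\mathcal T$ be the rank of the principal submatrix of $Q$ on $\mathcal T$, and let $\dim\mathcal T$ be the dimension of $\operatorname{span}\{e_S:S\in\mathcal T\}$. We claim that

$$|\mathcal T|\le(\operatorname{rk}\mathcal T)\,2^{\dim\mathcal T-1}. \tag{9}$$

For singletons this follows from (5). Otherwise, let $i$ be the first coordinate on which the members of $\mathcal T$ do not all agree. Split $\mathcal T$ into $\mathcal T_0$ and $\mathcal T_1$ by that coordinate, and assume (9) for both parts.

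If one of the two off-diagonal submatrices between $\mathcal T_0$ and $\mathcal T_1$ vanishes, then $\operatorname{rk}\mathcal T\ge\operatorname{rk}\mathcal T_0+\operatorname{rk}\mathcal T_1$. Adding the two bounds gives (9).

If neither vanishes, take $S\in\mathcal T_1$ and $T\in\mathcal T_0$ with $Q_{ST}\ne0$. Consider the linear subspace

$$\{e\in\mathbb R^k:\ v_T^\delta\cdot e=o(\delta^i)\text{ along the sequence}\}.$$

It contains $e_T$ by (5). Every other $S'\in\mathcal T_0$ first differs from $T$ after coordinate $i$, so the subspace contains $e_{S'}$ by (6). It does not contain $e_S$, again by (6). Hence $\dim\mathcal T_0\le\dim\mathcal T-1$, and symmetrically for $\mathcal T_1$. Adding the two bounds again gives (9).

Finally, letting $\delta\to0$ in (5) and (6) shows that $v_T\cdot e_S=0$ for all $S,T\in\mathcal F$. The vectors $v_T$ therefore span a space of dimension at most $k-\dim\mathcal F$, and so $\operatorname{rk}\mathcal F+\dim\mathcal F\le k$. By (9),

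$$|\mathcal F|\le2^{\operatorname{rk}\mathcal F-1}\,2^{\dim\mathcal F-1}\le2^{k-2}.$$

All $2^n$ vectors $T$ are assigned to blocks of order at least 2. Hence $\sum_{r:k_r\ge2}2^{k_r-2}\ge2^{K-n_0-1}$. The last sentence of the theorem follows from Lemma 4. □

### A.9. Proof of Theorem 3

Let $n=|\Omega|-3$ and $\Omega=\{{\rm A},{\rm L},{\rm R},1,\dots,n\}$. For small rational $\delta$, put $q_i=\delta^i$, and let the other three scenarios share the remaining probability equally. Each of the three gets at least $1/4$.

Suppose $\mathcal H(q)$ has an SOC formulation of size at most $(J+1)^n$. We show that, for small enough $\delta$, it has at least $(J+1)^n/2$ blocks of order 2. This proves the theorem. All constants below depend only on $p$, $J$ and $n$.

*Step 1: valid inequalities.* The function $g$ in (2) equals $u_0$ only at $-2$, $0$ and $3$, so Lemma 1 applies. Its function $\rho$ is at most 1 and equals $\rho_0=6^{1-p}$ on $[1,2]$. Let $\mu=\int_{-3}^0|a|\rho>0$.

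Let $F$ be the subset of $\mathcal H(q)$ on which $y_{j\rm A}\le0$ for all $j$, all other outcomes are nonnegative, and $\zeta=\sum q_\omega g(y_{j\omega})$. The last equation is linear there. So $F$ has a formulation with the same cones and size at most $\bar s=(J+1)^n+K$. Define

$$\lambda(y)=-\frac{q_{\rm A}}\mu\sum_jy_{j\rm A},\qquad G_t(a)=\min\{(3-t)a,\ t(3-a)\},\qquad\Gamma(t)=\int_0^3G_t\rho .$$

On $I=[4/3,5/3]$, the function $\Gamma$ is a quadratic polynomial, since $\ddot\Gamma=-3\rho_0$.

Let $\phi=G_t$ on $[0,3]$ and $\phi(a)=c_0a$ on $[-3,0]$, where $0<c_0<\Gamma(t)/\mu$. For small $\eta>0$, the function $g+\eta\phi$ is concave, because $g$ has a strict kink at 0. It is also at least $\underline u$, so it lies in $\mathscr U^+$ by Lemma 1(ii). As in A.8, $\sum q_\omega\phi(y_{j\omega})\ge0$ on $F$. Letting $c_0$ increase to its bound gives

$$\sum_{j}\sum_{\omega\ne\rm A}q_\omega G_t(y_{j\omega})\ge\lambda(y)\Gamma(t).$$

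For $S\in\{0,\dots,J\}^n$, let $\hat S$ consist of all pairs $(j,{\rm L})$ and all pairs $(j,i)$ with $j\le S_i$. Then

$$f^\delta_{S,t}=\sum_{(j,\omega)\in\hat S}q_\omega(3-t)y_{j\omega}+\sum_{(j,\omega)\notin\hat S,\ \omega\ne\rm A}q_\omega\,t(3-y_{j\omega})-\lambda(y)\Gamma(t)$$

lies in $[0,9J]$ on $F$. Its coefficients are polynomial in $(t,\delta)$. Lemma 5 gives $\tau$ and a factorization. Both may depend on $\delta$, but their bounds do not.

*Step 2: test points.* Fix $\lambda\in(0,1/12]$ and put $\kappa=1/(\lambda\rho_0)$. Take the test partition of $C=[0,3]$ for $T$. For small $\delta$, each cell $C_{ji}$ lies in $[1,2]$ and has mass $q_i$ under the density $\lambda\rho$. Let $y_{ji}$ be its midpoint.

Put $C_{\rm A}=[-3,0]$. For $\omega\in\{{\rm A},{\rm L},{\rm R}\}$, the density $\lambda\rho$ has mass at most $1/4$ on $C_\omega$. Raise this mass to $Jq_\omega$ by adding an atom, at 0 for A and L and at 3 for R. Let every $y_{j\omega}$ be the barycenter of the resulting measure.

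The function $g$ is affine on each cell and equals $\underline u$ at both atoms. Jensen's inequality and Lemma 1(i) therefore show that $g$ is a worst case for $y$, so $y$ gives a point of $F$. We have $\lambda(y)=\lambda$, and the atoms contribute nothing to $f^\delta_{S,t}$. Since $(3-t)a-t(3-a)=3(a-t)$, it follows that

$$f^\delta_{S,t}(y)=3\lambda D_T(S,t).$$

*Step 3: the capacity of a cone.* Fix $\bar s+2$ distinct values of $\lambda$, independently of $\delta$, and apply Lemma 6 to each. For a given $T$ there are at most $\bar s+1$ choices of a block and a column. So two values $\kappa\ne\kappa'$ select the same block and column, with rows $v_T$ and $v_T'$. Assign $T$ to this block, which has order 2. Let $e_T$ and $\dot e_T$ be the value and derivative of the column at $\tau$.

Both rows are orthogonal to $e_T\ne0$ in the plane, so $v_T=\vartheta v'_T$ for some scalar $\vartheta$. By (5) and Lemma 5(a),

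$$|\vartheta|=\frac{|v_T\cdot\dot e_T|}{|v_T'\cdot\dot e_T|}=O(1).$$

Let $S\ne T$ be assigned to the same block, and let $i$ be the first coordinate in which they differ. Subtract $\vartheta$ times (6) for $v'_T$ from (6) for $v_T$. The left sides cancel, leaving

$$(\kappa-\kappa')(S_i-T_i)\,\delta^i\;v_T\cdot\dot e_S=O(\delta^{i+1/2}).$$

Consider the matrix $(v_T\cdot\dot e_S)$ indexed by the vectors assigned to this block. Its off-diagonal entries are $O(\delta^{1/2})$, and its diagonal entries are at least a positive constant in absolute value. It is therefore nonsingular for small $\delta$. Its rank is at most 2, so the block serves at most two of the $(J+1)^n$ vectors $T$. □

### A.10. Proof of Corollary 1

Let $\mathcal H$ be the limit. If the claim fails, a subsequence $F_n$ has formulations below the stated size, all with the same block orders. Let $\epsilon_n$ be the Hausdorff distance from $F_n$ to $\mathcal H$.

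Let $\mathcal A$ be the set of affine functions with gradient of norm at most one and minimum zero on $\mathcal H$. For $f\in\mathcal A$, the function $f+\epsilon_n$ is nonnegative and uniformly bounded on $F_n$. Steps 1–3 of A.6, without the semialgebraic selection, factorize these functions with uniformly bounded matrices.

For $x\in\mathcal H$, evaluate at the nearest point of $F_n$, and take all limits along one free ultrafilter. We obtain $f(x)=\sum_r\|V_r(x)U_r(f)\|^2$ for all $f\in\mathcal A$ and $x\in\mathcal H$. Hence

$$\mathcal H=\Big\{x:\ \exists B_r\succeq0\text{ with }f(x)=\sum_r\langle B_r,U_r(f)U_r(f)^\top\rangle\text{ for all }f\in\mathcal A\Big\}.$$

Finitely many of these linear equations imply the rest. So $\mathcal H$ has a formulation with the same block orders and one further linear inequality. This contradicts Theorem 2, which requires $2^{K-n_0-1}$ blocks of order 2, or Theorem 3. □
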